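# A Tight Lower Bound for Loose Renaming with Compare-and-Swap and Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In loose renaming, up to $n$ processes from a larger population must take distinct names from a range of size $m=O(n)$. Randomized algorithms do this in $O(\log\log n)$ steps per process. The known matching lower bound covers only algorithms that claim a name by winning one of $O(n)$ test-and-set bits, and the complexity of the problem itself has remained open.

We prove that $\Omega(\log\log n)$ steps are necessary for every randomized algorithm built from read, write, swap, test-and-set and compare-and-swap, provided the population has at least $m\log n$ processes. There may be any number of registers, of any size. The adversary is oblivious, and the algorithm is allowed to err: with probability $1-o(1)$, either some process takes $\Omega(\log\log n)$ steps or two processes obtain the same name.

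In the same model, for $2n\le m\le n^{1+o(1)}$, we show that the optimal high-probability cost of the slowest operation is
$$\Theta\!\left(\log\frac{\log n}{\log (m/n)}\right),$$
both in one-shot executions and in long-lived executions of polynomial length.

## 1 Introduction

A thread that joins a concurrent computation often needs a slot of its own in a small shared table, so that other threads can find it by scanning. If at most $n$ threads take part, the table should have $O(n)$ slots, however large the space of thread identifiers is. Assigning the slots is the *loose renaming* problem.

The fastest known solutions divide the table into levels of decreasing size and probe a few random slots in each. Alistarh, Aspnes, Giakkoupis and Woelfel [1] showed that this takes $O(\log\log n)$ steps with high probability when each thread registers once. The *LevelArray* of Alistarh, Kopinsky, Matveev and Shavit [3] carries the technique over to threads that register and deregister repeatedly, under an oblivious scheduler.

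These algorithms are known to be optimal only in a narrow sense. The $\Omega(\log\log n)$ lower bound of [1] assumes that memory consists of $O(n)$ test-and-set bits, and that a process acquires a name by winning one. A process that is still running has then learned only that it lost.

A general algorithm has many more options. Processes can announce themselves in private registers, reserve spare names for those they collide with, combine requests through compare-and-swap, or help slower processes. Helping is a serious possibility, since on a synchronous PRAM it solves related allocation problems in $O(\log^* n)$ time [14]. Aspnes [5, §25.5.4] points out the restricted scope of the lower bound and lists the exact complexity of randomized loose renaming as open.

We show that none of these options improves the asymptotic cost. Consider any randomized algorithm that uses reads, writes, swap, test-and-set and compare-and-swap on unbounded memory. Suppose it assigns names from a range of size $m$, where $2n\le m\le n^2$, and that there are at least $m\log n$ potential participants. Write
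$$\lambda=\log\frac{\log n}{\log(m/n)}.$$
Then there is a schedule, fixed in advance, under which with probability $1-o(1)$ some registration takes at least $\lambda/5-O(1)$ steps or two registrations return the same name (Theorem 1). For $m=O(n)$, the bound is $\Omega(\log\log n)$.

The bound is tight. A variant of the LevelArray uses $O(\lambda+1)$ steps per registration, and each registration fails with polynomially small probability, even in an infinite execution (Theorem 3). In particular, a constant number of steps is achievable exactly when $m\ge n^{1+\Omega(1)}$. The lower bound also applies to pools and to queues with arbitrarily relaxed order.

Assumptions on the primitives and on the population are both needed. One fetch-and-increment solves one-shot renaming, and a population of at most $m$ processes can use its identifiers as names.

The proof starts from an execution that the algorithm was never meant to handle, with more participants than names. In that execution, many processes must be slow or collide. Each such failure can be reproduced by a small set of steps, which we call a *witness*. We would like a random legal schedule to contain a witness by chance. The obstacle is that an oblivious adversary cannot tell where the witness is, so it must also run many other processes, and these may notice the witness and help it.

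To prevent this, the adversary stops almost all remaining processes after every round. We then show that almost no witness is noticed by a process that takes another step. The main tool is an inequality bounding how many operations on a register can influence its final value.

**Roadmap.** Section 2 defines the model, and Section 3 discusses earlier work. Section 4 describes the schedule. Sections 5.1–5.4 prove the lower bound and its consequences, and Section 5.5 gives the matching upper bound. Section 6 lists open questions.

## 2 System Model and Problem Statement

A population of asynchronous processes with distinct identifiers communicates through shared registers. The number of registers, their domains and their initial values are arbitrary. A *step* applies one of three operations to one register and returns the value the register held just before:

- $\mathsf{read}$ leaves the value unchanged;
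- $\mathsf{swap}(v)$ stores $v$;
- $\mathsf{CAS}(e,v)$ stores $v$ if the current value is $e$.

Writes, test-and-set and reset are special cases of swap. Local computation and coin flips are free. The lower bound also permits coins shared by all processes.

In *renaming*, $\mathsf{Get}$ returns a name in $\{1,\dots,m\}$, which the caller holds until it calls $\mathsf{Free}$. No name should be held by two processes at once. In the *one-shot* problem, at most $n$ processes participate, and each calls $\mathsf{Get}$ once and keeps its name. In the *long-lived* problem, processes alternate the two operations, and at most $n$ of them are between the start of a $\mathsf{Get}$ and the end of the matching $\mathsf{Free}$ at any time. A one-shot lower bound applies to the long-lived problem, and hence to the activity arrays of [3].

The adversary is *oblivious*: it fixes the operations of each process, and the sequence in which processes take steps, before any coin is flipped. A process that is scheduled with nothing to do takes an idle step, which we treat as a read of a dummy register. The cost of an operation is the number of steps its caller takes to complete it. Logarithms are in base 2.

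## 3 Related Work

Renaming is due to Attiya et al. [6], and its long-lived form to Moir and Anderson [16]. Probing a sequence of shrinking levels goes back to the hashing scheme of Broder and Karlin [10]. The closest result to ours is the lower bound of [1] for test-and-set algorithms in linear space. We remove both restrictions, allow errors, and determine the dependence on $m$.

Other lower bounds for renaming concern different settings. Alistarh, Aspnes, Gilbert and Guerraoui [2] treat *adaptive* renaming, where the range depends on the actual number of participants, and their randomized bound uses a strong adversary. Chlebus and Kowalski [11] prove a bound for deterministic read/write algorithms that weakens as the number of registers grows.

Against an oblivious adversary, the bounds of [7] for consensus and [13] for test-and-set from registers give long executions with a probability that decays exponentially in the number of steps per process. Our bound holds with probability tending to one. Bender et al. [9] prove a space–latency trade-off in a model that charges for contention, whereas contention is free here.

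Several ingredients of our proof have precedents:

- Small witnesses follow Jayanti's observation [15] that, under a suitable schedule, the set of processes one can know about grows by a constant factor per round.
- Sorting pending operations by type and hiding some behind others is common in mutual exclusion lower bounds, such as [4].
- Lemma 1 is an analogue of the classical bound on the squared influences of a monotone Boolean function [17].
- The upper bound analyzes the algorithm of [1, 3, 10] by layered induction [8], which Cole et al. [12] applied to allocation with deletions.

The adversaries of [4, 15] inspect pending operations. The main work below is to obtain their effect from a schedule chosen blindly.

## 4 The Adversary

Fix processes $1,\dots,N$, a number of rounds $T\ge1$, and an integer $q\ge 24\cdot3^T$. For $1\le i\le T+1$, put
$$q_i=q^{16^{i-1}},\qquad \kappa_i=q_i^5 .$$

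Let $S_0=\{1,\dots,N\}$. For $i=1,\dots,T+1$, form $S_i$ by keeping each member of $S_{i-1}$ independently with probability $1/q_i$. In round $i$, for $1\le i\le T$, the members of $S_i$ take one step each, in increasing order of identifier. The members of $S_{T+1}$ are the *finalists*. They take no additional step, and are simply the processes whose results we examine.

The *lifetime* of $p$ is $L_p=\max\{i:p\in S_i\}$. The lifetimes are independent, and the vector $L$ determines the schedule. We write $\Pr[L]$ for its probability, and $(p,i)$ for the step of $p$ in round $i$.

This distribution does not depend on the algorithm. It also needs no crashes, since the stopped processes may be resumed after round $T$.

## 5 Analysis

The lower bound is as follows.

**Theorem 1.** *Let $n$ be sufficiently large, let $m\ge n$, and suppose the population has at least $m\log n$ processes. Let $q\ge 4(m/n)\log n$ be an integer such that*
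$$T=\left\lfloor \frac14\log\frac{\log n}{5\log q}\right\rfloor\ge1 .$$
*For every randomized algorithm in the model of Section 2 with names in $\{1,\dots,m\}$, there is a fixed one-shot schedule with at most $n$ participants such that, with probability at least $1-10/q$, either some $\mathsf{Get}$ has taken $T$ steps without returning, or two $\mathsf{Get}$ operations return the same name.*

**Preliminaries.** We derive Theorem 1 from a statement that involves no correctness condition. A *$T$-step protocol with $M$ outputs* specifies, for each process, its next operation as a function of its responses so far. It also specifies an output, from a common set of size $M$, as a function of the process's $T$ responses. These functions are deterministic and are defined on all response sequences. Let $\mathcal E(L)$ be the execution of the protocol under lifetimes $L$.

**Theorem 2.** *Let $T\ge1$, $q\ge24\cdot3^T$ and $N\ge\max\{4\cdot3^TM,\ q_{T+1}^5\}$. For every $T$-step protocol with $M$ outputs, two finalists have the same output in $\mathcal E(L)$ with probability at least $1-9/q$.*

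Fix a protocol. Lemmas 2–5 use only the assumption $q\ge24\cdot3^T$. Since a process takes one step per round, the operations of a round are determined by the earlier rounds.

We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $b/2$ is at least $b$ with probability at most $e^{-b/6}$.

**Proof Strategy.** Section 5.1 shows that one extra step by a stopped process would rarely be noticed. Section 5.2 adds nonparticipants to $\mathcal E(L)$, allowing them only steps that go unnoticed. Section 5.3 shows that each added process has a small witness, and deduces that many of them complete all $T$ rounds. Section 5.4 finds collisions among them by the pigeonhole principle and transfers these to the actual schedule.

### 5.1 Steps That Go Unnoticed

**Lemma 1 (Influence).** *Fix a register, its initial value, and a sequence of operations $o_1,\dots,o_k$ on it. Keep each operation independently with probability $\sigma\le1/2$, and apply the kept ones in order. Let $I_j$ be the probability, over the other choices, that keeping and dropping $o_j$ give different final values. Then $\sum_j I_j\le\sqrt{2k/\sigma}$.*

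*Proof.* Let $\xi_j$ indicate that $o_j$ is kept. Represent the final value by a standard unit vector $F$, with one coordinate for each of the finitely many possible values. Put $Y_j=\mathbb E[F\mid \xi_j,\dots,\xi_k]$. Then $Y_{k+1},Y_k,\dots,Y_1$ is a martingale ending at $F$. Its increments are orthogonal, so
$$\sum_j\mathbb E\|Y_j-Y_{j+1}\|^2\le1 .$$

Let $F_j^1$ and $F_j^0$ be $F$ with $\xi_j$ set to $1$ and $0$, respectively. Then
$$Y_j-Y_{j+1}=(\xi_j-\sigma)\Delta_j,\qquad \Delta_j=\mathbb E[F_j^1-F_j^0\mid\xi_{j+1},\dots,\xi_k].$$
Hence $\sigma(1-\sigma)\sum_j\mathbb E\|\Delta_j\|^2\le1$.

If $o_j$ is a read, then $I_j=0$. Otherwise there is a single value $v$ that $o_j$ can store. Fix $\xi_{j+1},\dots,\xi_k$, and let $\varphi$ be the map on values applied by the later kept operations. Whenever $F_j^1\ne F_j^0$, the final value with $o_j$ is $\varphi(v)$, and the final value without it is something else. So coordinate $\varphi(v)$ of $\Delta_j$ equals the conditional probability that $F_j^1\neq F_j^0$. By Jensen's inequality, $\mathbb E\|\Delta_j\|^2\ge I_j^2$.

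Thus $\sum_jI_j^2\le2/\sigma$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Definition 1 (Exposed Operations).** Fix $L$, a round $i$, a process $g\notin S_i$, and an operation $o$ on a register $r$. Let $a_1,\dots,a_k$ be the steps of $\mathcal E(L)$ on $r$ in round $i$ that follow the position $(g,i)$. The pair $(g,o)$ is *exposed in round $i$* if at least one of the following holds.

- **(X1)** $k\ge\kappa_i$, and inserting $o$ at position $(g,i)$ changes the value of $r$ just after $a_{\kappa_i}$.
- **(X2)** One of $a_1,\dots,a_{\min(k,\kappa_i)}$ is taken by a member of $S_{i+1}$.
- **(X3)** $k<\kappa_i$, and $r$ is accessed in a later round of $\mathcal E(L)$.

Let $X_i(L)$ be the set of processes $g\in S_{i-1}\setminus S_i$ such that $g$, paired with its next operation after round $i-1$ of $\mathcal E(L)$, is exposed in round $i$.

**Lemma 2.** $\mathbb E|X_i(L)|\le 2N/q_i^2$.

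*Proof.* Condition on $S_1,\dots,S_{i-1}$. This fixes the first $i-1$ rounds and the next operation of each member of $S_{i-1}$. The *queue* of a register lists the members of $S_{i-1}$ that are about to access it, in identifier order.

We first count the processes satisfying (X1). Cut each queue into consecutive blocks of $\kappa_i$ processes, with a possibly shorter last block. A process satisfying (X1) has at least $\kappa_i$ successors, so its block is full. Its operation must also change the value at the end of that block, since two runs that agree there agree from then on.

Condition on which members of the earlier blocks belong to $S_i$, and apply Lemma 1. A full block contains at most $\sqrt{2\kappa_iq_i}$ such processes in expectation. There are at most $N/\kappa_i$ full blocks, so (X1) contributes at most $\sqrt2\,N/q_i^2$.

Next, let $\ell=2\kappa_iq_i$. Call $g$ *sparse* if it has at least $\ell$ successors in its queue and fewer than $\kappa_i$ of the first $\ell$ belong to $S_i$. By Chebyshev's inequality, this has probability at most $2/\kappa_i$.

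If $g$ is not sparse and satisfies (X2), one of its first $\ell$ successors belongs to $S_{i+1}$. This has probability at most $\ell/(q_iq_{i+1})=2q_i^{-11}$.

If $g$ is not sparse and satisfies (X3), it is among the last $\ell$ processes in the queue of a register accessed after round $i$. There are at most $\ell\sum_{j>i}|S_j|$ such processes, whichever registers these turn out to be. The expectation of this quantity is at most $2\ell N/(q_iq_{i+1})=4Nq_i^{-11}$.

In total,
$$\mathbb E|X_i|\le N\left(\sqrt2\,q_i^{-2}+2q_i^{-5}+6q_i^{-11}\right)\le 2N/q_i^2 . \qquad ∎$$

### 5.2 The Shadow Execution

Fix $L$. Call the steps of $\mathcal E(L)$ *real*, and call the processes of lifetime $0$ *ghosts*. Let $G_0$ be the set of all ghosts. We construct sets $G_0\supseteq G_1\supseteq\dots\supseteq G_T$ and a *shadow execution*, in whose round $i$ the members of $S_i\cup G_i$ take a step in identifier order.

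Suppose the first $i-1$ rounds have been constructed. Each $g\in G_{i-1}$ then has a next operation $o_g$. Let $B_i$ be the set of $g\in G_{i-1}$ for which $(g,o_g)$ is exposed in round $i$ with respect to $L$.

The *base trajectory* of a register starts from its shadow value after round $i-1$ and applies only the round-$i$ operations of $\mathcal E(L)$. Divide $G_{i-1}\setminus B_i$ into three classes:

- **swap:** $o_g$ is a swap;
- **active:** $o_g=\mathsf{CAS}(e,v)$, where $v\ne e$ and $e$ is the value of the base trajectory at position $(g,i)$;
- **passive:** $o_g$ is a read or any other CAS.

Let $G_i$ be a largest class, breaking ties by a fixed rule. We call round $i$ a swap, active or passive round accordingly. By construction,
$$|G_i|\ge\frac{|G_{i-1}|-|B_i|}{3}. \tag{1}$$

The *ghost steps* are the pairs $(g,i)$ with $i\ge 1$ and $g\in G_i$. A ghost step *fires* in an execution if it is a swap or changes the value of its register. The next definition refers to the shadow execution.

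**Definition 2 (Owners and Parents).** For $1\le i\le T+1$, a register $r$ is *quiet in round $i$* if $\mathcal E(L)$ does not access it in round $i$ or later.

Suppose $r$ is quiet in round $i$, and consider the last firing ghost step on $r$ before round $i$. If this step exists, belongs to round $j$, and is followed by fewer than $\kappa_j$ real steps on $r$, it is the *owner* of $r$ in round $i$. In all other cases, $r$ has no owner in round $i$.

The *parent* of a ghost step $s$ on $r$ in round $i$ is given by the following rules.

- **(P1)** In a swap round, it is the last earlier ghost step on $r$ in that round, if there is one and fewer than $\kappa_i$ real steps on $r$ lie between the two.
- **(P2)** In an active round, if $s$ does not fire, it is the last earlier firing ghost step on $r$ in that round.
- **(P3)** If neither rule supplies a parent, it is the owner of $r$ in round $i$, if any.

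**Definition 3 (Closed Sets).** A set $Z$ of ghost steps is *closed* if both of the following hold.

- **(C1)** If $(g,i)\in Z$ and $i\ge2$, then $Z$ contains $(g,i-1)$ and the parent of $(g,i-1)$, if it has one.
- **(C2)** If a CAS step in $Z$ has a parent, then $Z$ contains that parent.

For closed $Z$, let $L+Z$ be obtained from $L$ by giving each ghost that appears in $Z$ a lifetime equal to its last round in $Z$. The steps of $\mathcal E(L+Z)$ are the real steps together with $Z$. The set of all ghost steps is closed and yields the shadow execution.

**Lemma 3 (Isolation).** *For every closed $Z$ and every round $i$, the following hold in round $i$ of $\mathcal E(L+Z)$.*

*(a) Each real step performs the same operation as in $\mathcal E(L)$. If its process belongs to $S_{i+1}$, it also gets the same response.*

*(b) Each step of $Z$ performs the same operation as in the shadow execution, and fires exactly if it fires there. If it has no parent, or its parent is in $Z$, it also gets the same response.*

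*(c) At the end of the round, a register with no owner in round $i+1$ has the same value as in $\mathcal E(L)$. A register whose owner in round $i+1$ is in $Z$ has the same value as in the shadow execution.*

*Proof.* We use induction on $i$, for all closed sets simultaneously. The hypothesis therefore covers the shadow execution too. Statement (c) holds initially, with $i=0$.

By (a) for the earlier rounds, the members of $S_i$ have received the same responses as in $\mathcal E(L)$. By (C1) and (b), each ghost with a round-$i$ step in $Z$ has received its shadow responses. So all operations in round $i$ are as claimed, and we may consider each register $r$ separately.

*Case 1: $r$ is not quiet in round $i$.* Then $r$ has no owner. It starts the round with the same value in $\mathcal E(L)$, in $\mathcal E(L+Z)$ and in the shadow execution. In particular, its base trajectory is its trajectory in $\mathcal E(L)$.

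For a ghost step $t$ on $r$ in this round, define the *trail* of $t$ to be the trajectory obtained by inserting $t$ alone into the base trajectory. The trail has *merged* once it agrees with the base trajectory at some point after $t$, and it then agrees for the rest of the round. Since (X1) fails for $t$,
$$\text{the trail of $t$ has merged once $\kappa_i$ further real steps on $r$ have occurred in this round.} \tag{2}$$

We claim that the steps of $Z$ on $r$ fire exactly when they fire in the shadow execution. We also claim that $r$ always follows the trail of the last firing step of $Z$ on it in this round, or the base trajectory if there is none.

In a passive round, each ghost step finds the base value and leaves it unchanged. In a swap round, the claims hold because the value stored by a swap does not depend on the value it finds.

For an active round, first consider the shadow execution. A ghost step fires exactly when it finds the base value. So the trail of each firing step merges before the next firing step, and each non-firing step finds the value on the unmerged trail of its parent. Now go through the round in $\mathcal E(L+Z)$, in order. A step that fires in the shadow execution finds the base value, since the trails of all earlier firing steps have merged, and so it fires. A step that does not fire there has its parent in $Z$ by (C2). It therefore finds the same value as in the shadow execution and does not fire. This proves the claims.

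For (b), a step whose parent is in $Z$ finds the value on the parent's trail in both executions. A step with no parent finds the base value in both. We have just seen this for passive and active rounds, and for swap rounds it follows from (P1) and (2).

For (a), consider a real step on $r$ by a member of $S_{i+1}$. Since (X2) fails for every ghost step, at least $\kappa_i$ real steps on $r$ separate it from each earlier ghost step on $r$ in this round. By (2), it finds the base value.

For (c), suppose first that $r$ has no owner in round $i+1$. Then each firing ghost step on $r$ in round $i$ is followed by at least $\kappa_i$ real steps on $r$ in that round. If $r$ is not quiet in round $i+1$, this is because (X3) fails. If it is quiet, this follows from the definition of an owner. By (2), $r$ ends with the base value.

Suppose instead that $r$ has an owner in round $i+1$. The owner cannot belong to a round $j<i$: a real step accesses $r$ after round $j$, so the failure of (X3) would put at least $\kappa_j$ real steps on $r$ after it. Hence the owner is the last firing ghost step on $r$ in round $i$. If it is in $Z$, both executions end on its trail.

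*Case 2: $r$ is quiet in round $i$.* No real step accesses $r$ in this round. By (c) for the previous round,
$$\text{$r$ starts with its shadow value if it has no owner or its owner is in $Z$.} \tag{3}$$
If no ghost step accesses $r$ in round $i$, its value and owner do not change. Otherwise there are three possibilities.

In a passive round, the parent of every step on $r$ is the owner, if there is one. If $Z$ contains a CAS on $r$ in this round, then (3) applies by (C2). So no step of $Z$ changes $r$, and the owner stays the same. The claim about responses follows from (3), and (c) carries over from the previous round.

In an active round, the first ghost step on $r$ fires in the shadow execution. All later ones fail and have the first as their parent. If $Z$ contains any of these steps, then by (C2) it contains the first one, and also the owner if there is one. By (3), all these steps of $Z$ behave as in the shadow execution. The first step is the new owner, and (c) follows.

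In a swap round, every step fires. The first ghost step on $r$ gets its shadow response under the condition in (3). Each later step gets its shadow response if the preceding ghost step on $r$, which is its parent, is in $Z$. The last step is the new owner, and (c) follows. ∎

### 5.3 Witnesses

**Definition 4 (Witnesses).** Put $W(g,0)=\emptyset$. For a ghost step $s=(g,i)$, the *witness* $W(s)$ consists of $\{s\}\cup W(g,i-1)$ together with the following.

- If $s$ has a parent $t$ in an earlier round, add $W(t)$.
- If $s$ has a parent $t=(h,i)$ in the same round, add $\{t\}\cup W(h,i-1)$. If this $t$ has a parent $u$ in an earlier round, also add $W(u)$.

By induction, $W(s)$ is closed, contains $s$ and its parent, and has no step after round $i$. To check (C2) for a same-round parent $t$, note that $t$ fires. So if $t$ is a CAS, its own parent can only come from (P3).

The recursion uses at most two steps of round $i$ and three earlier witnesses, which gives $|W(g,i)|\le3^i-1$. Unions of closed sets are closed. By Lemma 3, $g$ gets its first $i$ shadow responses in $\mathcal E(L+Z)$ for every closed $Z\supseteq W(g,i)$.

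Define the *weight* of a set of steps by
$$\operatorname{wt}(Z)=\prod_{(h,j)\in Z}2q_j .$$
A process has lifetime $j$ with probability at least $1/(2q_1\cdots q_j)$. Hence, for closed $Z$,
$$\Pr[L]\le\operatorname{wt}(Z)\cdot\Pr[L+Z]. \tag{4}$$

We will count pairs consisting of a schedule and a witness by adding the witness to the schedule. For this we need to recover the witness from the resulting execution, without being told which processes were ghosts.

**Lemma 4 (Recovery).** *For every execution $\mathcal E(L')$ and each of its steps $s$, there is a family of sets of steps, called the candidates for $s$, that depends only on this execution and on $s$, and has the following properties.*

*(a) If $s$ is in round $i$, its candidates have total weight at most $q_{i+1}$.*

*(b) Let $Z$ be closed for some $L$, with $|Z|\le2\cdot3^T$ and $W(s)\subseteq Z$. Then $W(s)$ is a candidate for $s$ in $\mathcal E(L+Z)$.*

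*Proof.* The *recent predecessors* of a step in round $j$ are the last $2\kappa_j$ steps before it on the same register, or all such steps if there are fewer. A candidate is any set produced by the recursion of Definition 4 when each request for a parent is answered by "none" or by an arbitrary recent predecessor. For $(g,0)$, the only candidate is the empty set, whose weight is $1\le q_1$.

We prove (a) by induction on $i$. There are at most $(2\kappa_i+1)^2$ choices for $t$ and $u$. The steps of round $i$ contribute a factor of at most $(2q_i)^2$. Each of the at most three recursive calls has total weight at most $q_i$. The weight of a union is at most the product of the weights, so the total is at most
$$(2\kappa_i+1)^2(2q_i)^2q_i^3\le36\,q_i^{15}\le q_{i+1}.$$

For (b), Lemma 3 shows that each step of $\mathcal E(L+Z)$ accesses the same register as in the shadow execution. Between a ghost step of round $j$ and its parent there are fewer than $\kappa_j$ real steps on that register. For (P1) and (P3), this holds by definition. For (P2), either the register is quiet, or the parent's trail has not merged and (2) applies. There are also fewer than $|Z|\le\kappa_j$ steps of $Z$ between the two. So every parent used in forming $W(s)$ is a recent predecessor. ∎

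Call $L$ *rich* if $|G_T|\ge N/(2\cdot3^T)$.

**Lemma 5.** *$L$ is rich with probability at least $1-8/q$.*

*Proof.* Let $g\in B_i(L)$, and put $W=W(g,i-1)$ and $L'=L+W$. We claim that $g\in X_i(L')$.

In $L'$, process $g$ has lifetime $i-1$, and the sets $S_j$ for $j\ge i$ are the same as in $L$. By Lemma 3, the next operation of $g$ is $o_g$, and the operations in rounds $i,\dots,T$ are those of $\mathcal E(L)$. So conditions (X2) and (X3) carry over from $L$ to $L'$. If (X1) holds for $L$, the register is not quiet in round $i$. It then starts that round with the same value in both executions, by Lemma 3(c), so (X1) carries over too. This proves the claim.

The triple $(L',g,W)$ determines $L$, by resetting the lifetimes of the processes in $W$ to $0$. Moreover, $W$ is a candidate for $(g,i-1)$ in $\mathcal E(L')$. By (4), Lemma 4 and Lemma 2,
$$\mathbb E|B_i|\le\sum_{L'}\Pr[L']\sum_{g\in X_i(L')}\ \sum_{W\text{ candidate for }(g,i-1)}\operatorname{wt}(W)\le q_i\,\mathbb E|X_i|\le\frac{2N}{q_i}.$$

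Iterating (1) gives $3^T|G_T|\ge N-D$, where $D=|S_1|+\sum_{i=1}^T3^{i-1}|B_i|$. We have
$$\mathbb E D\le \frac Nq+2N\sum_{i\ge1}\frac{3^{i-1}}{q_i}\le\frac{4N}{q}.$$
By Markov's inequality, $D\le N/2$ with probability at least $1-8/q$. ∎

### 5.4 The Collision Argument

*Proof of Theorem 2.* Let $\mathcal A$ be the set of rich $L$ for which all finalists have distinct outputs, and fix $L\in\mathcal A$. Since $|G_T|\ge2M$, the set $G_T$ contains at least
$$\frac{|G_T|-M}{2}\ge\frac{N}{8\cdot3^T}$$
disjoint pairs $\{g,g'\}$ whose two members have the same output in the shadow execution.

For each pair, let $Z=W(g,T)\cup W(g',T)$. Form $L'$ from $L+Z$ by raising the lifetimes of $g$ and $g'$ from $T$ to $T+1$, which does not change the execution. By (4),
$$\Pr[L]\le q_{T+1}^2\,\operatorname{wt}(W(g,T))\,\operatorname{wt}(W(g',T))\,\Pr[L']. \tag{5}$$

The finalists of $L'$ are those of $L$, together with $g$ and $g'$. By Lemma 3, the old finalists keep their distinct outputs, while $g$ and $g'$ have their common shadow output. So exactly one output is repeated among the finalists of $L'$, and it occurs two or three times.

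Given $L'$, there are therefore at most three possibilities for $\{g,g'\}$. The two witnesses are candidates in $\mathcal E(L')$, and together with $L'$ they determine $L$. Summing (5) over all $L\in\mathcal A$ and all their pairs, and using Lemma 4(a), we get
$$\Pr[\mathcal A]\cdot\frac{N}{8\cdot3^T}\le 3\,q_{T+1}^4\sum_{L'}\Pr[L']\le3\,q_{T+1}^4 .$$
Since $N\ge q_{T+1}^5$, this gives $\Pr[\mathcal A]\le24\cdot3^T/q_{T+1}\le1/q$. Adding the probability that $L$ is not rich gives at most $9/q$. ∎

*Proof of Theorem 1.* Use $N=\lceil m\log n\rceil$ processes, and fix all coins. Let each process run $\mathsf{Get}$ for $T$ steps, idling if it returns early. Its output is its name, or $\bot$ if it has not returned. On response sequences for which the algorithm is undefined, let it idle and output $\bot$. This is a $T$-step protocol with $M=m+1$ outputs.

The choice of $T$ gives $q_{T+1}^5=q^{5\cdot16^T}\le n\le N$ and $3^T\le(\log n)^{0.4}$. For large $n$, we therefore also have $q\ge24\cdot3^T$ and $N\ge4\cdot3^TM$. So Theorem 2 applies.

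The expected number of participants is $N/q\le n/2$. There are more than $n$ with probability at most $e^{-n/6}\le1/q$.

Thus, for every choice of coins, with probability at least $1-10/q$ over $L$ there are at most $n$ participants and two finalists have the same output. By averaging, some fixed $L$ with at most $n$ participants has two such finalists with probability at least $1-10/q$ over the coins. These two are either both unfinished or hold the same name. ∎

**Consequences.** Take $q=\lceil4(m/n)\log n\rceil$ and $2n\le m\le n^2$. If $\log(m/n)\ge\log\log n$, then $\log q=O(\log(m/n))$, so $T\ge\lambda/4-O(1)$. Otherwise, $T\ge\frac14(\log\log n-\log\log\log n)-O(1)$. Since $\lambda\le\log\log n$, in both cases
$$T\ge\lambda/5-O(1). \tag{6}$$

The same choice of $q$ bounds the range needed for a given number of steps.

**Corollary 1.** *Let $n$ be large, $m\ge n$ and $t\ge1$, with a population of at least $m\log n$. Suppose that under every oblivious one-shot schedule, with probability at least $1/2$, no $\mathsf{Get}$ needs more than $t$ steps and all names are distinct. Then*
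$$m\ge \frac{n^{1+16^{-t}/5}}{5\log n}.$$

*Proof.* Theorem 1 forces $T<t$, so $\log q>\log n/(5\cdot16^t)$. Now use $q\le5(m/n)\log n$. ∎

A *pool* holds distinct items. A removal must return some item that no other removal returns, as long as items remain. Queues and stacks are pools, however much their order is relaxed.

**Corollary 2.** *Consider a randomized $N$-process pool, built from the operations of Section 2, that initially holds $\lfloor N/\log N\rfloor$ items. Under some oblivious schedule, with probability $1-o(1)$, some removal takes $\Omega(\log\log N)$ steps.*

*Proof.* Use the items as names, and apply Theorem 1 with $m=n=\lfloor N/\log N\rfloor$. ∎

The analyses in [1, 3] rest on a doubly exponential decay in the probability of reaching later levels. The next statement shows that no algorithm has a faster type of decay.

**Corollary 3.** *Let $m\ge n$, $t\ge1$ and $3^t\le n/4$, with a population of at least $4\cdot3^tm$. Suppose an algorithm never returns duplicate names in one-shot executions. Then there are an oblivious one-shot schedule and a fixed process whose $\mathsf{Get}$ takes $t$ steps without returning with probability at least $(2m/n)^{-2^{O(t)}}$.*

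*Proof.* Take $T=t$, $N=4\cdot3^Tm$ and $q=\lceil32\cdot3^Tm/n\rceil$, and fix the coins. We have $\mathbb E|S_1|\le n/8$. By Markov's inequality and Lemma 5, with probability at least $1/2$ both $|S_1|\le n/2$ and $|G_T|\ge2m$.

For such $L$, no two members of $G_T$ return the same name in the shadow execution. Otherwise, adding their witnesses would produce a duplicate with at most $n/2+2\cdot3^T\le n$ participants. So at least $m$ members of $G_T$ are unfinished. Adding the witness of any one of them gives a schedule $L'$ with at most $n$ participants in which it is unfinished after $T$ steps.

Let $U(L')$ count the processes that take $T$ steps without returning in $\mathcal E(L')$. By (4) and Lemma 4,
$$\frac m2\le q_{T+1}\sum_{L':\,|S_1(L')|\le n}\Pr[L']\,U(L').$$
Average over the coins, and choose the best $L'$ and the best of the $N$ processes. That process is unfinished with probability at least
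$$\frac{m}{2Nq_{T+1}}=\frac1{8\cdot3^Tq^{16^T}}=(2m/n)^{-2^{O(t)}} . \qquad ∎$$

### 5.5 A Matching Bound for Infinite Executions

To show that (6) is tight, we adapt the LevelArray to a range of size $m$. We make two changes to its interface. Every $\mathsf{Get}$ is padded to a fixed length, and a $\mathsf{Get}$ that loses all its probes reports failure. Padding gives up the constant average cost. In return, we need no bound on how long a name is held, whereas the analysis of infinite executions in [3] assumes one.

**Theorem 3.** *Fix $\gamma>0$, let $n$ be sufficiently large, and let $2n\le m\le n^2$. There is a long-lived algorithm using $m$ resettable test-and-set bits in which $\mathsf{Get}$ takes $O(\lambda+1)$ steps, $\mathsf{Free}$ takes one step, and no name is ever held twice. Under every finite or infinite oblivious schedule, each $\mathsf{Get}$ reports failure with probability at most $n^{-\gamma}$.*

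*Proof.* Put $x_j=(n/m)^{2^{j-1}}$, and let $J$ be the least $j\ge0$ with $x_j\le n^{-1/8}$. Then $J\le\lambda\le\log\log n$. Level $0$ has $m_0=\lceil3m/4\rceil$ slots, and level $j$ has $m_j=\lfloor m/2^{j+2}\rfloor$ slots for $1\le j\le J$. For large $n$, these sizes sum to at most $m$.

A $\mathsf{Get}$ makes 12 independent uniform test-and-set probes in each level $j<J$, in order, and then $k=\lceil8\gamma\rceil+1$ probes in level $J$. After its first win, it idles for its remaining steps and returns the slot it won. $\mathsf{Free}$ resets that slot, or idles after a failure. Uniqueness and the step bounds are immediate.

Since all lengths are fixed, the schedule determines the time allotted to every probe. It also determines, for each time, a set of at most $n$ operations that may hold a slot then.

Call level $j$ *crowded* when more than $x_jm_j$ of its slots are taken. Let $f_j$ be the supremum, over all times, of the probability that it is crowded. Since $x_0m_0\ge\frac34\sqrt{mn}\ge n$, we have $f_0=0$.

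Fix $j<J$ and a time, and consider the at most $n$ operations that may then hold a slot. Their probes in level $j$ occupy at most $12n$ fixed times. Except with probability $12nf_j$, level $j$ is uncrowded at all of these times.

Given the past, the probability that a probe is made in an uncrowded level $j$ and loses is at most $x_j$. The indicators of these events can therefore be coupled below independent indicators of mean $x_j$. An operation holding a slot in level $j+1$ has lost all 12 of its probes in level $j$. So, outside the exceptional event, the occupancy of level $j+1$ is at most a $\mathrm{Bin}(n,x_j^{12})$ variable.

Let $b=x_{j+1}m_{j+1}$, so that $b\ge nx_j^2/2^{j+3}$. Since $x_j^{10}\le2^{-5\cdot2^j}\le2^{-(j+4)}$, the binomial has mean at most $b/2$. Since $x_j>n^{-1/8}$ and $2^j\le\log n$, we have $b\ge\sqrt n$ for large $n$. By the Chernoff bound,
$$f_{j+1}\le12nf_j+e^{-\sqrt n/6}.$$
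Hence $f_J\le(13n)^Je^{-\sqrt n/6}=e^{-\Omega(\sqrt n)}$.

A $\mathsf{Get}$ fails only if it loses all $k$ probes in level $J$. This has probability at most $kf_J+x_J^k\le n^{-\gamma}$. ∎

**Corollary 4.** *Fix $\alpha\ge1$. Let $2n\le m\le n^{1+o(1)}$, with a population of at least $m\log n$. Let $t^*$ be the least $t$ for which some algorithm in the model of Section 2 has the following guarantee: in every oblivious execution with at most $n^\alpha$ operations, with probability at least $1-1/n$, no $\mathsf{Get}$ fails or needs more than $t$ steps, and no name is held twice. Then*
$$t^*=\Theta\!\left(\log\frac{\log n}{\log(m/n)}\right).$$
*The same holds for one-shot executions.*

*Proof.* In this range $\lambda\to\infty$. The lower bound follows from Theorem 1 and (6). The upper bound follows from Theorem 3 with $\gamma=\alpha+1$ and a union bound. ∎

## 6 Conclusions and Future Work

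For a population of at least $m\log n$ processes, probing random slots level by level is an asymptotically optimal way to rename, as measured by the slowest operation. Compare-and-swap, unbounded memory, shared randomness and a small probability of error cannot improve on it by more than a constant factor, even against an oblivious scheduler.

Two questions about renaming remain. Our shadow execution may discard two thirds of its ghosts in each round, which is why the population must exceed $m$ by a growing factor. We do not know whether a population of $2m$ already forces $\Omega(\log\log n)$ steps when $m=O(n)$. Also, the proof treats each register separately, so it does not cover operations that access several registers atomically.

Theorem 2 makes no reference to the specification of renaming. It may therefore give oblivious-adversary lower bounds for other tasks in which processes must reach distinct outcomes.
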